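\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\bm{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\m}{\mathfrak{m}}

\title{Seasonal Dynamic Regret for Prediction-Free Microgrid Dispatch:\\ An Online Framework with the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper sharpens the guarantee of Qi, Huang, Fan and Xu for online convex optimization (OCO) with time-varying constraints. Their dynamic regret bound is at best $\mathcal O(\sqrt{T(1+P_x)})$, where $P_x$ is the path-length of the benchmark. It is therefore linear in the horizon $T$ whenever the benchmark follows a daily cycle. We show that the factor $T$ can be replaced by the variation $P_\tau$ between consecutive cycles of length $\tau$. On a decision set of unit diameter, put $p=\max\{P_x,T/\tau\}$ and $q=\max\{P_\tau,\tau\}$. In every fixed dimension, one deterministic algorithm that knows none of $\tau$, $P_x$, $P_\tau$ has regret
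\[
\mathcal O\Big(\sqrt{pq}\,\ln^{3/4}\frac{eT}{\max\{p,q\}}\Big)
\]
for all $\tau$ at once. We prove a matching lower bound for all $\tau$, $p$ and $q$, including the exponent $3/4$. In arbitrary dimension the two bounds differ by at most the square root of an iterated logarithm. No assumption is added, and $\tau=T$ recovers the earlier bound. For a slowly drifting cycle of length $\sqrt T$, the guarantee improves from $T^{3/4}$ to $\sqrt T\ln^{3/4}T$. The same bound, evaluated at the per-period optima, controls the hard constraint violation.
\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\itemsep0pt
\item Dynamic regret governed by the geometric mean of two path-lengths
\item The exact minimax rate in every fixed dimension
\item No loss in rate from an unknown cycle length
\item A bound on constraint violation without cancellation
\end{itemize}

\section{Introduction}

\subsection{Background and motivation}

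A microgrid operator without reliable forecasts has to fix set-points before load and renewable output are known. OCO models this situation and compares the operator with a benchmark schedule $y_1,\dots,y_T$ chosen in hindsight. Qi et al.~\cite{qi} apply it to a microgrid with battery and hydrogen storage. Their Theorem~1 states that
\begin{equation}\label{old}
\Reg=\mathcal O\big(T^c(1+P_x)^{1-\kappa}+T^{1-c}(1+P_x)^{\kappa}\big),\qquad P_x=\sum_{t=2}^T\|y_t-y_{t-1}\|,
\end{equation}
for parameters $c\in(0,1)$ and $\kappa\in[0,c]$. The two terms have product $T(1+P_x)$, so their sum is at least $2\sqrt{T(1+P_x)}$.

A good schedule usually charges and discharges its battery every day. With $\tau$ periods per day, $P_x$ is then at least of order $T/\tau$, and \eqref{old} is no better than $T/\sqrt\tau$. This is so even if all days are identical. A long-term guarantee should benefit from the resemblance between days.

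\subsection{Literature review}

Path-length bounds for OCO go back to Zinkevich~\cite{zinkevich}. Zhang, Lu and Zhou~\cite{ader} attain $\mathcal O(\sqrt{T(1+P_x)})$ and show that no better function of $T$ and $P_x$ is possible. The virtual-queue method of \cite{qi} is developed further in \cite{huang,baker}. For adversarial constraints, Supantha and Sinha~\cite{supantha} obtain $\mathcal O(\sqrt{T(1+P_x)})$ against every feasible benchmark, together with a violation bound of the same form in the path-length of the per-period optima. Pasteris et al.~\cite{reset} adapt to a benchmark whose speed varies. Recent reductions derive the optimal path-length rate from interval regret~\cite{wzz} and from switching regret~\cite{wang}.

Other work exploits temporal patterns. Hall and Willett~\cite{hall} measure deviations from supplied dynamical models. The closest work to ours is the sparse coding framework of Zhang, Cutkosky and Paschalidis~\cite{zcp}, who also note that path-length bounds miss periodicity. They run one learner per feature of a dictionary and bound the regret up to polylogarithmic factors. With two-dimensional wavelets, this approach yields the polynomial part of our rate with a larger logarithm (Remark~\ref{light}).

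Two offline subjects are also relevant. Total variation denoising on planar grids is analyzed in \cite{hutter,sadhanala}. The exponent $3/4$ arose in the grid matching problem of Leighton and Shor~\cite{ls}; see also \cite{talagrand}. Ding and Wirth~\cite{ding} establish it for Gaussian sums over lattice sets normalized by their perimeter. We borrow from this literature the refinement of a curve by rounded polygons, and the use of thin triangles for lower bounds.

\subsection{Research gap}

Table~\ref{tab} lists the available guarantees. They leave three questions.

(1) Regularity within a cycle and regularity across cycles can each be used alone. What is the minimax regret when both are present?

(2) The sharp planar estimates concern scalar, independent noise that is observed in full. Is there an online counterpart for vector decisions and adversarial gradients?

(3) Does an unknown cycle length raise the rate?

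\begin{table}[ht]
\centering\small
\caption{Dynamic regret bounds for unit diameter and unit gradients. The last column evaluates each bound on the drifting cycle of Section~\ref{case}, in fixed dimension.}\label{tab}
\begin{tabular}{lccc}
\toprule
Reference & Varying constraints & Order of the bound & Drifting cycle\\
\midrule
\cite{ader} & no & $\sqrt{T(1+P_x)}$ & $T^{3/4}$\\
\cite{qi} (best tuning), \cite{supantha} & yes & $\sqrt{T(1+P_x)}$ & $T^{3/4}$\\
\cite{reset}, best segmentation & no & $\sum_I\sqrt{|I|(1+P_x(I))}$ & $T^{3/4}$\\
\cite{zcp}, Haar bound, up to logs & no & $\sqrt T+\sqrt{P_x\sum_t\|y_t-\bar y\|}$ & $T^{3/4}$\\
One copy of \cite{supantha} per time of day & yes & $\sqrt{T(\tau+P_\tau)}$ & $T^{3/4}$\\
This paper, see \eqref{pq} & yes & $\min_\tau\sqrt{\nu pq}\,\Lambda^{3/4}$ & $\sqrt T\ln^{3/4}T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\textbf{(1) Guarantee:} Under the assumptions of \cite{qi}, Theorem~\ref{upper} bounds regret and violation in terms of two path-lengths. The regret bound is never worse than \eqref{old} in order, and can be smaller by a power of $T$.

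\textbf{(2) Solution Methodology:} We cut the polygonal refinements of all possible level curves into polynomially many short chains, and run one learner per chain. A conditional averaging argument extends the construction to vector benchmarks with almost no dependence on the dimension.

\textbf{(3) Optimality:} Theorem~\ref{lower} matches the regret bound in every fixed dimension, even for algorithms that are told the cycle length and both path-lengths.

\subsection{Paper organization}

Section~\ref{model} defines seasonal variation and Section~\ref{problem} states the online problem. Section~\ref{framework} gives the algorithm and the two theorems. Section~\ref{case} evaluates them on examples, and Section~\ref{conclusion} concludes. All proofs are in the appendices. Throughout, $C$ and $c_0$ are positive absolute constants that may change from line to line, and vector norms are Euclidean.

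\section{Seasonal variation model}\label{model}

\subsection{Seasonal path-length}

Let the decision set $\X\subset\R^n$ have diameter $D>0$. For a schedule $y$ in $\X$ and a lag $\tau\in\{1,\dots,T\}$, define
\[
P_\tau=\sum_{t=\tau+1}^T\|y_t-y_{t-\tau}\|,
\]
so that $P_1=P_x$. Our bounds use the quantities
\begin{equation}\label{pq}
p=\max\Big\{\frac{P_x}D,\frac T\tau\Big\},\quad
q=\max\Big\{\frac{P_\tau}D,\tau\Big\},\quad
\Lambda=\ln\frac{eT}{\max\{p,q\}},\quad
\nu=\min\{n,\,1+\ln\Lambda\}.
\end{equation}
The floor $T/\tau$ allows one full move per cycle. The floor $\tau$ allows one full change, over the whole horizon, at each position of the cycle. We always have $1\le p,q\le T$, $pq\ge T$ and $\Lambda\ge1$. These quantities are defined for every schedule, and periodicity is never assumed.

\subsection{Calendar representation}

The \emph{calendar of width $\sigma$} lists the periods in rows of $\sigma$ cells. Horizontal neighbors are one period apart, and vertical neighbors are $\sigma$ periods apart. A \emph{box} is a rectangle of cells with $w$ columns and $h$ rows. For a function $u$ from a box to $\R^n$, extended by zero outside the box, let $V_1(u)$ and $V_2(u)$ be the sums of $\|u(a)-u(a')\|$ over all pairs of horizontal and of vertical neighbors, respectively.

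\section{Long-term online dispatch problem}\label{problem}

We work with the compact form of real-time dispatch in \cite{qi}. In period $t$ the operator chooses $x_t\in\X$. A convex cost $f_t$ and a vector $g_t$ of convex constraints are then revealed. They may depend on all decisions made so far, and $f_t$ may contain a reference-tracking penalty. The operator knows $T$, $\X$ and a bound $G$ on the subgradients.

Let $\X_t=\{x\in\X:g_t(x)\le0\}$. A benchmark is \emph{feasible} if $y_t\in\X_t$ for all $t$. Feasibility is also what removes the term $[g_t(y_t)]_+$ in the proof of \eqref{old}. We assume that a feasible benchmark exists, and we measure
\begin{equation}
\Reg=\sum_{t=1}^T\big[f_t(x_t)-f_t(y_t)\big],\qquad
\Vio=\sum_{t=1}^T\big\|[g_t(x_t)]_+\big\|.
\end{equation}

\section{Prediction-free seasonal optimization framework}\label{framework}

\subsection{Motivations}

On the calendar, the periods in which a schedule discharges form a planar region. The two path-lengths measure the vertical and horizontal parts of its boundary. Approximate this boundary by finer and finer polygons. A curve of bounded length cannot bend much at all of $K$ scales, so a typical correction is a sliver of relative thickness $K^{-1/2}$. Learning a region costs about the square root of its area, which suggests a total factor $K\cdot K^{-1/4}=K^{3/4}$.

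To reach this factor, the algorithm must not pay separately for locating each sliver. It therefore learns successive slivers together.

\subsection{Offline-stage construction}

This stage depends only on $T$ and uses no data.

\textbf{(1) Experts.} An expert is a triple $(w,h,\sigma)$, where $w,h\in\{1,2,4,\dots\}$ and $\sigma$ is a multiple of $\max\{1,w/h\}$ with $w\le\sigma\le T/h$. Number the experts $i=1,2,\dots$ in nonincreasing order of $\max\{w,h\}$. Each expert covers the calendar of width $\sigma$ by a regular grid of $w\times h$ boxes. The number of boxes is
\begin{equation}\label{boxes}
\lceil\sigma/w\rceil\,\lceil T/(\sigma h)\rceil\le 4T/(wh).
\end{equation}
Boxes on the border may contain cells that are not periods.

Each box carries finitely many \emph{groups}. A group $\omega$ is a list of $|\omega|$ real functions on the box, called features, with an endowment $\varepsilon_\omega>0$. We describe the groups for $w\ge h$; otherwise rows and columns exchange roles. Put
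\[
N=\min\{w,h\},\quad r=\frac{\max\{w,h\}}N,\quad K=\log_2(2N),\quad \lambda=\lceil\sqrt K\rceil,\quad \delta_j=\frac{2^j}\lambda .
\]
Cut each row into $N$ \emph{tiles} of $r$ consecutive cells. Identify the $N\times N$ array of tiles with the unit squares of $[0,N]^2$. Note that $\sqrt{wh}=N\sqrt r$.

\textbf{(2) Haar groups.} Halving a tile $d\ge0$ times gives $2^d$ intervals of \emph{depth} $d$. For each such interval $H$ with at least two cells, let $\psi_H$ be $1$ on its first half, $-1$ on its second half, and $0$ elsewhere. The single feature $\psi_H$ is a group with endowment $\sqrt{wh}\,N^{-2}4^{-d}$.

\textbf{(3) Chain groups.} For $1\le j\le2K$, a \emph{pentagon of level $j$} is a tuple $R=(a_1,\dots,a_5)$ of points of $\delta_{j-1}\mathbb Z^2\cap[0,N]^2$. Repeated points and self-crossings are allowed. Let $\chi_R$ be the winding number of the closed polygon $a_1a_2\cdots a_5a_1$, defined almost everywhere. It is a sum of three signed triangle indicators, so $|\chi_R|\le3$, and it vanishes outside the convex hull of the five points. The feature $\phi_R$ equals, on each tile, the average of $\chi_R$ over the corresponding unit square.

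The two \emph{templates} of $R$ are
\[
\big(a_2,a_2,\tfrac{a_2+a_3}2,a_3,a_3\big)\quad\text{and}\quad\big(a_3,a_3,\tfrac{a_3+a_4}2,a_4,a_4\big).
\]
For $R'$ of level $j-1$, let $\operatorname{dev}(R,R')$ be the least integer $k\ge1$ such that $R'$ agrees with one of the templates to within $k\delta_{j-2}$ in all ten coordinates. A \emph{chain} is a nonempty sequence of pentagons of consecutive decreasing levels whose successive deviations sum to at most $K$. It has at most $K+1$ members. Let $\mathcal C$ be the set of chains. The features of a chain form a group with endowment $\sqrt{wh}/|\mathcal C|$.

There are at most $2K(N\lambda+1)^{10}$ first pentagons, and $2^K$ sequences of positive integers with sum at most $K$. A pentagon has at most $2(2k+1)^{10}\le e^{12k}$ successors of deviation $k$. Hence, in each box,
\begin{equation}\label{count}
|\mathcal C|\le e^{CK},\qquad \sum_\omega\varepsilon_\omega\le3\sqrt{wh}.
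\end{equation}

\subsection{Online-stage optimization}

\textbf{(1) Group update.} A group acts only in the periods of its box. After each of them it receives a vector $\zeta_t\in\R^n$ with $\|\zeta_t\|\le1$. Discard any feature that is identically zero, and collect the values of the others at period $t$ in a column $\phi(t)$. Let $A_0$ be the diagonal matrix of their squared $\ell_2$ norms over the box. With sums restricted to periods of the box, define
\begin{equation}\label{regress}
\begin{aligned}
&A_t=A_0+\sum_{s\le t}\phi(s)\phi(s)^\top,\qquad S_t=\sum_{s\le t}\zeta_s\phi(s)^\top,\\
&\hat\zeta_t=S_{t-1}A_t^{-1}\phi(t),\qquad L_t=\sum_{s\le t}\Big(\ip{\hat\zeta_s}{\zeta_s}-\tfrac12\|\hat\zeta_s\|^2\Big).
\end{aligned}
\end{equation}
Before seeing $\zeta_t$, the group outputs
\begin{equation}\label{bet}
b_{\omega,t}=\varepsilon_\omega\exp\Big(L_{t-1}-\tfrac12\|\hat\zeta_t\|^2\Big)\,\frac{\sinh\|\hat\zeta_t\|}{\|\hat\zeta_t\|}\,\hat\zeta_t ,
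\end{equation}
read as zero when $\hat\zeta_t=0$.

\textbf{(2) Expert update.} Fix $x_0\in\X$. Expert $i$ sums over the groups of its current box and projects:
\begin{equation}\label{expert}
\tilde x_{i,t}=x_0+D\sum_\omega b_{\omega,t},\qquad x_{i,t}=\Pi_{\X}(\tilde x_{i,t}).
\end{equation}
Let $o_{i,t}$ be the unit vector along $\tilde x_{i,t}-x_{i,t}$, or zero if the two points coincide. Once $x_t$ has been dispatched, compute
\begin{equation}\label{feedback}
z_t=-\frac{\partial f_t(x_t)+2G\,\partial\dist(x_t,\X_t)}{3G},\qquad
z_{i,t}=z_t-[\ip{z_t}{o_{i,t}}]_+\,o_{i,t},
\end{equation}
where $\partial$ denotes a subgradient. The groups of expert $i$ receive $\zeta_t=z_{i,t}$.

\textbf{(3) Expert tracking.} Start from $\rho_{i,1}=1/(i(i+1))$, put $\eta_i=\min\{1/2,\sqrt{\ln(i(i+1))/T}\}$, and set
\begin{equation}\label{meta}
x_t=\frac{\sum_i\eta_i\rho_{i,t}x_{i,t}}{\sum_i\eta_i\rho_{i,t}},\qquad
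\rho_{i,t+1}=\rho_{i,t}\Big(1+\frac{\eta_i}{D}\ip{z_t}{x_{i,t}-x_t}\Big).
\end{equation}

\begin{remark}[Origin of the updates]
The individual updates are known tools. The vector $\hat\zeta_t$ is the Vovk--Azoury--Warmuth regression estimate~\cite{vovk,azoury}. Rule~\eqref{bet} is an exponential betting rule in the spirit of \cite{orabona}, and summing such learners follows \cite{cutkosky19,zcp}. In \eqref{feedback}, the distance penalty is from \cite{supantha} and the correction for the projection is from \cite{cutkosky20}. Rule~\eqref{meta} is Prod with multiple learning rates~\cite{gaillard}.
\end{remark}

\begin{remark}[Computation]\label{light}
There are $\mathcal O(T\ln^2(2T))$ experts, and $|\mathcal C|$ is polynomial in $N\le\sqrt T$. The method therefore uses polynomially many elementary real operations and projections, although the degree is high. A lighter variant replaces the chains by the two-dimensional Haar basis of the tile array, with one feature per group and endowments $\sqrt{wh}\,N^{-2}$. This is sparse coding in the sense of \cite{zcp}. Each expert then needs $\mathcal O(n\ln(2T))$ operations and one projection per period. Appendix~\ref{appbox} shows that Theorem~\ref{upper} holds for this variant with $\Lambda^{3/2}$ in place of $\sqrt\nu\,\Lambda^{3/4}$.
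\end{remark}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Prediction-Free Seasonal OCO}\\[2pt]
\textbf{Stage 1 (offline).} Build the experts, boxes and groups.\\
\textbf{Stage 2 (online).} For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item Compute the group outputs \eqref{bet} and the expert decisions \eqref{expert}.
\item Dispatch $x_t$ from \eqref{meta}, then observe $f_t$ and $g_t$.
\item Compute \eqref{feedback}. Update the active groups by \eqref{regress} and the weights by \eqref{meta}.
\end{enumerate}
\end{minipage}}
\end{center}

\textbf{(4) Performance of Algorithm 1.} We use Assumptions 1 and 3 of \cite{qi}. Their bound on function values is not needed.

\smallskip
\textit{Assumption 1.} The set $\X$ is closed and convex with diameter $D\in(0,\infty)$. Each $f_t$ and each component of $g_t$ is convex.

\textit{Assumption 2.} At every $x\in\X$ there are a subgradient $\partial f_t(x)$ and a matrix of subgradients $\partial g_t(x)$, both of (operator) norm at most $G$.

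\begin{theorem}\label{upper}
Under Assumptions 1--2, for every feasible benchmark $y$ and every $\tau\in\{1,\dots,T\}$, Algorithm~1 satisfies
\begin{equation}\label{main}
\Reg\le C\,GD\,\sqrt{\nu\,p\,q}\;\Lambda^{3/4},
\end{equation}
with $p,q,\Lambda,\nu$ as in \eqref{pq}. If $y_t$ minimizes $f_t$ over $\X_t$ for every $t$, then $\Vio$ obeys the same bound.
\end{theorem}

\begin{theorem}\label{lower}
Let $\X$ be as in Assumption 1. Fix $\tau\in\{1,\dots,T\}$, $p\in[T/\tau,T]$ and $q\in[\tau,T]$, and put $\Lambda=\ln(eT/\max\{p,q\})$. For every online algorithm, possibly randomized, there are affine costs with gradients of norm $G$, constraints $g_t\equiv0$, and a benchmark with $P_x\le Dp$ and $P_\tau\le Dq$, such that
\begin{equation}
\E[\Reg]\ge c_0\,GD\,\sqrt{p\,q}\;\Lambda^{3/4}.
\end{equation}
\end{theorem}

\noindent\textit{\textbf{Proof:}} Theorem~\ref{upper} is proved in Appendices~\ref{appbox} and~\ref{appupper}, and Theorem~\ref{lower} in Appendix~\ref{applower}.

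\smallskip
Since $\nu\le n$, the two theorems determine the minimax regret in every fixed dimension. For $\tau=T$ we have $q=T$ and $\Lambda=\nu=1$, so \eqref{main} gives $CG\sqrt{TD(D+P_x)}$ in any dimension. This implies the bound \eqref{old} for all $c$ and $\kappa$, as well as the rates of \cite{ader,supantha} in Table~\ref{tab}. For general $\tau$ we have $\sqrt\nu\,\Lambda^{3/4}\le C\sqrt{T/\max\{p,q\}}$. Hence \eqref{main} is at most $CGD\sqrt{T\min\{p,q\}}$, and it is of smaller order whenever $\max\{p,q\}=o(T)$.

\section{Case studies}\label{case}

The examples are analytical. We take $G=D=1$ and fix $n$.

\textbf{(1) A drifting cycle.} Let $\tau=\sqrt T$ be an integer. The benchmark alternates between two operating points at distance one. In each cycle it discharges during one window of between $\tau/4$ and $\tau/2$ periods. Each end of the window moves by at most one period from one cycle to the next, as it might when following sunset. Then $p,q\in[\sqrt T,2\sqrt T]$, and Theorem~\ref{upper} gives $\mathcal O(\sqrt T\ln^{3/4}T)$.

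All other bounds in Table~\ref{tab} are of order $T^{3/4}$. For \cite{reset}, this is because $1+P_x(I)\ge c_0|I|/\tau$ on every interval $I$. Theorem~\ref{lower}, applied with $q=T$ or with $p=T$, shows that either budget alone forces regret of order $T^{3/4}$.

\textbf{(2) A fixed day over a long horizon.} Let $\tau$ be fixed and $P_x=\Theta(T/\tau)$. Then \eqref{old} is linear in $T$. Theorem~\ref{upper} gives $\mathcal O\big(\sqrt{T(1+P_\tau/\tau)}\,\ln^{3/4}(e\tau)\big)$, which is sublinear whenever $P_\tau=o(T)$. Compared with one learner per time of day, a factor $\sqrt\tau$ becomes $\ln^{3/4}(e\tau)$.

\section{Conclusion}\label{conclusion}

We have replaced the horizon in the regret bound of \cite{qi} by a seasonal path-length, under the same assumptions and without knowledge of the cycle length. In fixed dimension, the resulting rate $\sqrt{pq}\,\Lambda^{3/4}$ cannot be improved.

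Three questions remain open. We do not know whether the factor $\sqrt\nu\le\sqrt{1+\ln\ln(eT)}$ is necessary when the dimension grows. Our lower bound concerns regret, and we do not claim that the violation bound is optimal. Finally, it would be useful to reach the exponent $3/4$ at the computational cost of the lighter variant.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of the regret bound on one box}\label{appbox}

Fix a box and any feedback vectors with $\|\zeta_t\|\le1$. For a function $u$ from the box to $\R^n$, write
\[
\mathcal R(u)=\sum_t\Big\langle\zeta_t,\;u(t)-\sum_\omega b_{\omega,t}\Big\rangle,
\]
where $t$ runs over the periods of the box. Nothing in this appendix depends on the order in which cells are visited, so we may assume $w\ge h$.

A \emph{term} of a group with features $\phi_l$ is an expression $\sum_lv_l\phi_l$ with $v_l\in\R^n$. Its \emph{energy} is
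\[
\mathcal E=\sum_{\text{cells }a}\Big(\sum_l\|v_l\|\,|\phi_l(a)|\Big)^2.
\]

\begin{lemma}\label{groups}
Let $u=\sum_\alpha\mu_\alpha u^\alpha$ be a finite sum, where $\mu_\alpha>0$ and $u^\alpha$ is a term of a group $\omega(\alpha)$ with energy $\mathcal E_\alpha$. Let $\mu_\omega=\sum_{\alpha:\,\omega(\alpha)=\omega}\mu_\alpha$. Then
\begin{equation}\label{master}
\mathcal R(u)\le\sum_\omega\varepsilon_\omega+\sum_\alpha\mu_\alpha\Big(\ln\frac{\mu_{\omega(\alpha)}}{\varepsilon_{\omega(\alpha)}}+\frac{|\omega(\alpha)|}2+\mathcal E_\alpha\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a group $\omega$ and let $\Phi_t=\tr(S_tA_t^{-1}S_t^\top)$. In a period $t$ of the box, the Sherman--Morrison formula gives $A_{t-1}^{-1}-A_t^{-1}\succeq A_t^{-1}\phi(t)\phi(t)^\top A_t^{-1}$. Expanding $S_t=S_{t-1}+\zeta_t\phi(t)^\top$ and using $A_t\succeq A_0$, we get
\[
\Phi_t\le\Phi_{t-1}-\|\hat\zeta_t\|^2+2\ip{\hat\zeta_t}{\zeta_t}+\phi(t)^\top A_0^{-1}\phi(t).
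\]
The last terms sum to at most $|\omega|$, so $\Phi_T\le2L_T+|\omega|$. Let $Y$ be the matrix whose columns are the coefficients of a term $u^\alpha$ of this group. Completing the square gives $2\tr(S_TY^\top)\le\Phi_T+\tr(YA_TY^\top)$. Each of the two summands of $A_T$ in \eqref{regress} contributes at most $\mathcal E_\alpha$ to the last trace. Hence
\begin{equation}\label{gain}
\sum_t\ip{\zeta_t}{u^\alpha(t)}\le L_T+|\omega|/2+\mathcal E_\alpha .
\end{equation}

For $|s|\le a$ and $a>0$, convexity gives $e^s\le\cosh a+s\sinh(a)/a$, and $\cosh a\le e^{a^2/2}$. Taking $s=\ip{\hat\zeta_t}{\zeta_t}$ and $a=\|\hat\zeta_t\|$ shows that $\varepsilon_\omega e^{L_t}\le\varepsilon_\omega e^{L_{t-1}}+\ip{\zeta_t}{b_{\omega,t}}$; this is trivial if $\hat\zeta_t=0$. Thus
\begin{equation}\label{wealth}
\sum_t\ip{\zeta_t}{b_{\omega,t}}\ge\varepsilon_\omega e^{L_T}-\varepsilon_\omega .
\end{equation}
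If $\mu_\omega>0$, the inequality $s\le e^s$ gives $\mu_\omega L_T\le\varepsilon_\omega e^{L_T}+\mu_\omega\ln(\mu_\omega/\varepsilon_\omega)$. Now sum \eqref{gain} with weights $\mu_\alpha$, and subtract \eqref{wealth} for every group.
\end{proof}

\begin{lemma}\label{box}
Suppose $\|u\|\le1$ on every cell, and put $\nu_K=\min\{n,1+\ln K\}$. Then
\[
\mathcal R(u)\le3\sqrt{wh}+C\sqrt{\nu_K}\,K^{3/4}\Big(\sqrt{w/h}\;V_1(u)+\sqrt{h/w}\;V_2(u)\Big).
\]
\end{lemma}

\begin{proof}
We construct a decomposition of $u$ and bound its \emph{cost}, meaning the second sum in \eqref{master}. The first sum is bounded in \eqref{count}.

Let $\bar u$ be obtained by averaging $u$ over each tile. View it also as a function on the plane that vanishes outside $[0,N]^2$. For a unit edge $\mathsf e$ of the grid on $\{0,\dots,N\}^2$, let $\Delta_{\mathsf e}$ be the jump of $\bar u$ across it, and put $U=\sum_{\mathsf e}\|\Delta_{\mathsf e}\|$. In each row, the sequence of tile averages is an average of $r$ subsequences of that row. The triangle inequality therefore gives
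\begin{equation}\label{U}
U\le V_1(u)+V_2(u)/r,\qquad U\le4N(N+1)\le8N^2 .
\end{equation}

\emph{Step 1: variation inside tiles.} The Haar expansion reads $u-\bar u=\sum_Hv_H\psi_H$, where $v_H$ is half the difference of the means of $u$ on the two halves of $H$. We have $\|v_H\|\le1$. Also, $\|v_H\|$ is at most the variation of $u$ inside $H$, so the norms at one depth sum to at most $V_1(u)$.

For $v_H\ne0$, take the weight $\mu=\|v_H\|\sqrt{|H|/K}$ and the term $v_H\psi_H/\mu$. Its energy is $K$. At depth $d$, the ratio of weight to endowment is at most $N4^d$. The cost of these terms is at most
\begin{equation}\label{haarcost}
C\sum_{d\ge0}V_1(u)\sqrt{r2^{-d}/K}\,(K+d)\le C\sqrt{rK}\,V_1(u).
\end{equation}

\emph{Step 2: level curves.} It remains to decompose $\bar u$, and we may assume $U>0$. Let $\gamma$ be uniform on $\{-1,1\}^n$, so that $\bar u=\E[\gamma\ip\gamma{\bar u}]$. For fixed $\gamma$, direct each grid edge so that the larger value of $\ip\gamma{\bar u}$ lies on its left, and give it the flow $|\ip\gamma{\Delta_{\mathsf e}}|$. The signed jumps around a vertex sum to zero, so this flow is a circulation. It splits into simple directed cycles $\Gamma$ with weights $c_\Gamma(\gamma)>0$. If $\chi_\Gamma$ is the winding number of $\Gamma$, then
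\begin{equation}\label{coarea}
\sum_{\Gamma\ni\mathsf e}c_\Gamma(\gamma)=|\ip\gamma{\Delta_{\mathsf e}}|,\qquad
\ip\gamma{\bar u}=\sum_\Gamma c_\Gamma(\gamma)\chi_\Gamma .
\end{equation}
The second identity holds because both sides have the same jumps and vanish outside the square.

\emph{Step 3: refinement of one curve.} This step adapts the method of \cite{ls}. Let $\Gamma$ have $\ell\le(N+1)^2\le4^K$ edges. Choose $J\le2K$ with $2^{J-1}<\ell\le2^J$. Number the vertices $0,\dots,\ell$ along the cycle, the last being the first. For $0\le s\le2^J$, let $\Gamma(s)$ be vertex number $\lfloor s\ell/2^J\rfloor$. We call $s\in\{0,\dots,2^J-1\}$ a \emph{leaf} and assign to it the edge of the cycle that leaves $\Gamma(s)$. Each edge is assigned to at most two leaves.

Let $[\cdot]_j$ round both coordinates down to multiples of $\delta_j$. For a dyadic interval $I=[s_0,s_2)\subseteq[0,2^J)$ of length $2^j\ge2$ with midpoint $s_1$, define
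\begin{align*}
R_I&=\big([\Gamma(s_0)]_j,\ [\Gamma(s_0)]_{j-1},\ [\Gamma(s_1)]_{j-1},\ [\Gamma(s_2)]_{j-1},\ [\Gamma(s_2)]_j\big),\\
\beta_I&=2^{-j}\big\|\Gamma(s_1)-\tfrac12\big(\Gamma(s_0)+\Gamma(s_2)\big)\big\|\le\tfrac12 .
\end{align*}
Then $R_I$ is a pentagon of level $j$. We need four facts.

(a) $\chi_\Gamma=\sum_I\chi_{R_I}$ almost everywhere. Indeed, let $\Gamma_j$ be the closed polygon through the points $[\Gamma(s)]_j$ with $s$ a multiple of $2^j$. Add the oriented boundaries of the pentagons of level $j$. The side $a_4a_5$ of each cancels the side $a_1a_2$ of the next, cyclically, and $\Gamma_{j-1}-\Gamma_j$ remains. The sum over $j$ telescopes, $\Gamma_0=\Gamma$, and $\Gamma_J$ is a point.

(b) $\sum_I|I|\beta_I^2\le\ell/4$. The increments $\Gamma(s+1)-\Gamma(s)$ have squared norms summing to $\ell$. Their orthonormal Haar coefficient on $I$ has norm $2\sqrt{|I|}\,\beta_I$, so Bessel's inequality gives the claim.

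(c) The support of $\chi_{R_I}$ has area at most $15\cdot4^j(\beta_I+1/\lambda)$. All five vertices lie within $\varrho=2^j(\beta_I+\sqrt2/\lambda)\le2^{j+1}$ of the segment from $\Gamma(s_0)$ to $\Gamma(s_2)$. Their convex hull thus lies in a rectangle with sides $2^j+2\varrho$ and $2\varrho$.

(d) If $I'$ is a half of $I$ and $|I'|\ge2$, then $\operatorname{dev}(R_I,R_{I'})\le4+2\lambda\beta_{I'}$. Compare $R_{I'}$ with the corresponding template, coordinate by coordinate. Vertices 1 and 5 agree. Vertices 2 and 4 differ by at most $\delta_{j-1}$. Vertex 3 differs by at most $\delta_{j-2}+2^{j-1}\beta_{I'}+\delta_{j-1}=(3+2\lambda\beta_{I'})\delta_{j-2}$.

\emph{Step 4: averaging over curves.} Let $\m$ be the measure on the finite set of triples $(\gamma,\Gamma,s)$, with $s$ a leaf of $\Gamma$, that gives each triple the mass $2^{-n}c_\Gamma(\gamma)$. For a triple and $1\le j\le J$, let $R_j$ and $\beta_j$ belong to the dyadic interval of length $2^j$ that contains $s$. For $J<j\le2K$, read $\chi_{R_j}$ and $\beta_j$ as zero.

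By \eqref{coarea}, the triples with a given $\gamma$ and a given assigned edge $\mathsf e$ have mass at most $2\cdot2^{-n}|\ip\gamma{\Delta_{\mathsf e}}|$. Moreover $\E|\ip\gamma{\Delta_{\mathsf e}}|\le\|\Delta_{\mathsf e}\|$. An interval of length $2^j$ contains $2^j$ leaves, so (a) and (b) give
\begin{equation}\label{measure}
\int d\m\le2U,\qquad \int\sum_j\beta_j^2\,d\m\le\frac U4,\qquad
\bar u=\int\sum_j2^{-j}\gamma\,\chi_{R_j}\,d\m .
\end{equation}

\emph{Step 5: shortening the coefficients.} The coefficient $\gamma$ has norm $\sqrt n$, and we replace it by a conditional mean. Fix $j$, and classify the triples with $J\ge j$ by the pair $(\mathsf e,R_j)$, where $\mathsf e$ is the assigned edge. On each class, let $v_j$ be the $\m$-average of $\gamma$ over that class. Put $v_j=0$ when $J<j$. Since $R_j$ is constant on a class,
\begin{equation}\label{rep}
\bar u=\int\sum_j2^{-j}v_j\,\chi_{R_j}\,d\m .
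\end{equation}

Consider a class $\mathcal A$ with edge $\mathsf e$, and a unit vector $\theta$ with $\ip\theta{v_j}=\|v_j\|$ on $\mathcal A$. For a standard normal $Z$ independent of $\gamma$,
\[
\E e^{\ip\theta\gamma^2/4}=\E e^{Z\ip\theta\gamma/\sqrt2}\le\E e^{Z^2/4}=\sqrt2 .
\]
Jensen's inequality, the mass bound of Step 4, and Cauchy--Schwarz now give
\[
\m(\mathcal A)\,e^{\|v_j\|^2/8}\le\int_{\mathcal A}e^{\ip\theta\gamma^2/8}d\m
\le2\,\E\Big[|\ip\gamma{\Delta_{\mathsf e}}|\,e^{\ip\theta\gamma^2/8}\Big]\le3\|\Delta_{\mathsf e}\|.
\]
In each coordinate, the vertices of $R_j$ lie within $2^j+\delta_j+1\le6\lambda\delta_{j-1}$ of a fixed endpoint of $\mathsf e$. Each edge therefore occurs in at most $B=(12\lambda+1)^{10}$ classes, and $\int_{J\ge j}e^{\|v_j\|^2/8}d\m\le3BU$.

For $a\ge0$ we have $a^2\le2\ln^2B+2[a-\ln B]_+^2\le2\ln^2B+4e^a/B$. With $a=\|v_j\|^2/8$ this yields $\int\|v_j\|^4d\m\le CU(1+\ln K)^2$. Since also $\|v_j\|^2\le n$,
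\begin{equation}\label{fourth}
\int\|v_j\|^4\,d\m\le C\,U\,\nu_K^2\qquad(1\le j\le2K).
\end{equation}

\emph{Step 6: cutting into chains.} Average \eqref{rep} over each unit square. This leaves $\bar u$ unchanged and replaces $\chi_{R_j}$ by $\phi_{R_j}$. For each triple, scan $R_J,\dots,R_1$ and start a new piece whenever the next deviation would take the running sum above $K$. Every piece is a chain. Different cuts account for disjoint sets of deviations, each with sum above $K$. By (d), $2\lambda\beta_j\le1+\lambda^2\beta_j^2$ and $\lambda^2\le4K$, the number of pieces is at most
\[
1+\frac1K\sum_{j\le 2K}(4+2\lambda\beta_j)\le11+4\sum_j\beta_j^2 .
\]
By \eqref{measure}, its integral is at most $23U$.

Put $\vartheta=\sqrt{r\nu_K}\,K^{-1/4}$. To each piece of each triple attach the term $\vartheta^{-1}\sum_{j\in\text{piece}}2^{-j}v_j\phi_{R_j}$, with weight $\vartheta$ times the mass of the triple. These weighted terms sum to $\bar u$, and their total weight is at most $23\vartheta U$. By \eqref{count} and \eqref{U}, every chain group has
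\[
\mu_\omega/\varepsilon_\omega\le184\,N\sqrt{\nu_K}\,|\mathcal C|\le e^{CK},\qquad |\omega|\le K+1 .
\]
The logarithms and group sizes in \eqref{master} thus cost at most $C\vartheta UK$.

We turn to the energies. A tile has $r$ cells. By Jensen's inequality on each unit square, $|\chi_R|\le3$ and (c), the energies of the pieces of one triple sum to at most
\[
\frac r{\vartheta^2}\int_{\R^2}\Big(\sum_j2^{-j}\|v_j\|\,|\chi_{R_j}|\Big)^2
\le\frac{270\,r}{\vartheta^2}\sum_{j\le l}2^{j-l}\|v_j\|\|v_l\|\Big(\beta_j+\frac1\lambda\Big).
\]
By H\"older's inequality and \eqref{fourth}, the $\m$-integral of the last sum is at most
\[
C\nu_K\sqrt U\sum_{j\le2K}\Big(\int\big(\beta_j+\tfrac1\lambda\big)^2d\m\Big)^{1/2}
\le C\nu_K\sqrt{2KU}\,\Big(\frac U2+\frac{8KU}{\lambda^2}\Big)^{1/2}\le C\nu_K\sqrt K\,U,
\]
where we used Cauchy--Schwarz, \eqref{measure} and $\lambda^2\ge K$. The cost of all chain terms is therefore at most
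\[
C\vartheta UK+Cr\nu_K\sqrt K\,U/\vartheta\le C\sqrt{r\nu_K}\,K^{3/4}\,U .
\]
Add \eqref{haarcost}, and use \eqref{U} with $r=w/h$.
\end{proof}

\emph{The variant of Remark~\ref{light}.} Expand $\bar u$ in the two-dimensional Haar basis with values $\pm1$. Let $v$ be a coefficient on a dyadic square of side $s$. Pairing tiles of opposite sign at distance $s/2$ shows that $s\|v\|$ is at most half the variation of $\bar u$ inside the square. The constant function has $N\|v\|\le U/2$. Hence $\sum s\|v\|\le CKU$ over all coefficients. As in Step~1, the weight $s\|v\|\sqrt{r/K}$ gives energy $K$ and a ratio to the endowment of at most $N^2$. The total cost is at most $C\sqrt r\,K^{3/2}U$. So Lemma~\ref{box} holds with $K^{3/2}$ in place of $\sqrt{\nu_K}K^{3/4}$, and Appendix~\ref{appupper} applies unchanged.

\section{Proof of bounded dynamic regret and violation}\label{appupper}

Fix $y$ and $\tau$, and put $u_t=(y_t-x_0)/D$, so that $\|u_t\|\le1$. By \eqref{feedback}, $\|z_{i,t}\|\le\|z_t\|\le1$.

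\emph{Step 1: choice of an expert.} Let $w$ and $h$ be the powers of two with
\begin{equation}\label{wh}
\frac T{2p}<w\le\frac Tp,\qquad \frac T{2q}<h\le\frac Tq .
\end{equation}
Then $w\le\tau\le T/h$, $w/h\le2q/p$ and $h/w\le2p/q$. Also $K\le2\Lambda$ and $\nu_K\le2\nu$. Round $\tau$ down to a multiple $\sigma$ of $\max\{1,w/h\}$. That number divides $w$, so $\sigma\ge w$, and $(w,h,\sigma)$ is an expert. Let $i$ be its index. Since $0\le\tau-\sigma\le2q/p$, the triangle inequality gives
\begin{equation}\label{lag}
P_\sigma\le P_\tau+(\tau-\sigma)(P_x+D)\le5Dq .
\end{equation}

\emph{Step 2: regret of this expert.} We have $\ip{z_{i,t}}{o_{i,t}}\le0$ by \eqref{feedback}, and $\ip{o_{i,t}}{y_t-x_{i,t}}\le0$ because $x_{i,t}$ is a projection onto $\X$. Hence
\[
\ip{z_t}{y_t-x_{i,t}}\le\ip{z_{i,t}}{y_t-x_{i,t}}\le\ip{z_{i,t}}{y_t-\tilde x_{i,t}} .
\]
Summed over $t$, the right side equals $D\sum_{\text{boxes}}\mathcal R(u)$, where $u=0$ on cells that are not periods.

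The periods in any row or column of a box occupy an interval of cells. The zero extension thus adds at most $2h$ to $V_1$ and $2w$ to $V_2$ in each box. By \eqref{boxes}, \eqref{wh} and \eqref{lag},
\[
\sum_{\text{boxes}}V_1\le p+\frac{8T}w\le17p,\qquad
\sum_{\text{boxes}}V_2\le5q+\frac{8T}h\le21q,\qquad
\sum_{\text{boxes}}\sqrt{wh}\le8\sqrt{pq}.
\]
Lemma~\ref{box} now gives
\begin{equation}\label{expertreg}
\sum_t\ip{z_t}{y_t-x_{i,t}}\le CD\sqrt{\nu pq}\,\Lambda^{3/4}.
\end{equation}

\emph{Step 3: cost of expert tracking.} Let $a_t=\ip{z_t}{x_{i,t}-x_t}/D\in[-1,1]$. Under \eqref{meta} the weights stay positive and their sum is constant, so $\rho_{i,T+1}\le1$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
\[
\sum_ta_t\le\min\Big\{T,\ \frac{\ln(i(i+1))}{\eta_i}+\eta_iT\Big\}\le2\sqrt{T\ln(i(i+1))}.
\]

To bound $i$, put $W=T/\max\{w,h\}$, so that $1\le W\le2\min\{p,q\}$. An expert $(w',h',\sigma')$ of index at most $i$ has $T/W\le\max\{w',h'\}\le T$. Since $w'h'\le T$, it also has $\min\{w',h'\}\le W$. Given $(w',h')$, there are at most $T/\max\{w',h'\}\le W$ values of $\sigma'$. Hence $i\le2W(1+\log_2W)^2$. Using $pq\ge T$, we obtain
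\[
T\ln(i(i+1))\le CT\ln(2e\min\{p,q\})=CT\Big(\ln\frac{2pq}T+\Lambda\Big)\le C\,pq\,\Lambda .
\]
Together with \eqref{expertreg}, this shows that $\sum_t\ip{z_t}{y_t-x_t}\le CD\sqrt{\nu pq}\,\Lambda^{3/4}$.

\emph{Step 4: costs and constraints.} This step follows \cite{supantha}. The vector $-3Gz_t$ is a subgradient at $x_t$ of the convex function $f_t+2G\dist(\cdot,\X_t)$. Since $y_t\in\X_t$,
\begin{equation}\label{joint}
\Reg+2G\sum_t\dist(x_t,\X_t)\le3G\sum_t\ip{z_t}{y_t-x_t}\le CGD\sqrt{\nu pq}\,\Lambda^{3/4}.
\end{equation}
This proves \eqref{main}.

Now let $y_t$ minimize $f_t$ over $\X_t$, and let $x_t'$ be the projection of $x_t$ onto $\X_t$. Then $f_t(y_t)\le f_t(x_t')\le f_t(x_t)+G\dist(x_t,\X_t)$. The left side of \eqref{joint} is therefore at least $G\sum_t\dist(x_t,\X_t)$. Convexity and $g_t(x_t')\le0$ give $g_t(x_t)\le\partial g_t(x_t)(x_t-x_t')$ componentwise. Hence $\|[g_t(x_t)]_+\|\le G\dist(x_t,\X_t)$, and the bound on $\Vio$ follows. \qed

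\section{Proof of the lower bound}\label{applower}

We use two published results.
\begin{itemize}
\item \emph{Sudakov--Fernique inequality}~\cite{adler}. If centered Gaussian vectors $(X_a)$ and $(Y_a)$ satisfy $\E(Y_a-Y_{a'})^2\le\E(X_a-X_{a'})^2$ for all $a,a'$, then $\E\max_aY_a\le\E\max_aX_a$.
\item \emph{Mean central limit theorem}~\cite{goldstein}. A sum $\Sigma$ of $s$ independent uniform signs can be coupled with a standard normal $Z$ so that $\E|\Sigma-\sqrt s\,Z|\le1$.
\end{itemize}

\begin{lemma}\label{noise}
Let $w,h$ be powers of two and $N=\min\{w,h\}$. Put independent uniform signs $\xi_a$ on the cells of a $w\times h$ box. Let $\mathcal F$ be the family of sets $F$ of cells with $V_1(\mathbf 1_F)\le2h$ and $V_2(\mathbf 1_F)\le4w$. Then
\[
\E\max_{F\in\mathcal F}\sum_{a\in F}\xi_a\ge c_0\sqrt{wh}\,\ln^{3/4}(2eN).
\]
\end{lemma}

\begin{proof}
The empty set and the whole box belong to $\mathcal F$, so Khintchine's inequality gives the lower bound $c_0\sqrt{wh}$. It thus suffices to treat the case where $k=\lfloor\log_{256}N\rfloor$ exceeds a large absolute constant. Put $M=16^k$ and $\beta=1/(2\sqrt k)$. Divide the box into an $M\times M$ array of congruent \emph{pixels}, each with $wh/M^2$ cells.

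\emph{Step 1: a family of regions.} Let $\mathcal I$ consist of the $4$-adic subintervals of $[0,1]$ with lengths $1,4^{-1},\dots,4^{-(k-1)}$. For $\epsilon\in\{-1,1\}^{\mathcal I}$, define
\[
\varphi_\epsilon(s)=\frac12+\beta\sum_{I\in\mathcal I}\epsilon_I\dist(s,\R\setminus I).
\]
This function takes values in $[1/6,5/6]$. The derivatives of the summands are orthogonal, so $\int_0^1|\varphi_\epsilon'|\le\beta\sqrt k=1/2$.

Let $F_\epsilon$ consist of the first $\lfloor M\varphi_\epsilon(j/M)\rfloor$ pixels of pixel row $j$, for $j=1,\dots,M$. It meets each row of cells in an interval, so $V_1\le2h$. Counting the top and bottom sides, the variation of $\varphi_\epsilon$, and the rounding gives $V_2\le(w/M)(2M+M/2+M)\le4w$. Thus $F_\epsilon\in\mathcal F$.

\emph{Step 2: separation.} For $\epsilon\ne\epsilon'$, let $\mathcal D$ be the set of maximal intervals at which the signs differ. These intervals have disjoint interiors. On the middle half of $I\in\mathcal D$,
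\[
|\varphi_\epsilon-\varphi_{\epsilon'}|\ge2\beta\Big(\frac{|I|}4-\frac{|I|}2\sum_{d\ge1}4^{-d}\Big)=\frac{\beta|I|}6 .
\]
This middle half contains at least $M|I|/2$ of the points $j/M$. For $k\ge2$ we have $M\beta|I|\ge12$, so in each of these rows the two regions differ by at least $M\beta|I|/12$ pixels.

Put independent standard normal variables on the pixels, and let $X_\epsilon$ be their sum over $F_\epsilon$. Then
\[
\E(X_\epsilon-X_{\epsilon'})^2\ge\frac{M^2\beta}{24}\sum_{I\in\mathcal D}|I|^2 .
\]

\emph{Step 3: comparison with a tree.} Let $\epsilon|I$ be the list of signs at $I$ and at the intervals containing $I$. Take an independent standard normal variable $Z_{I,\epsilon|I}$ for each $I$ and each possible list, and set
\[
Y_\epsilon=\frac{M\sqrt\beta}8\sum_{I\in\mathcal I}|I|\,Z_{I,\epsilon|I}.
\]
The variables in $Y_\epsilon$ and $Y_{\epsilon'}$ differ exactly at the members of $\mathcal D$ and their subintervals. Hence
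\[
\E(Y_\epsilon-Y_{\epsilon'})^2\le\frac{M^2\beta}{64}\cdot2\cdot\frac43\sum_{I\in\mathcal D}|I|^2\le\E(X_\epsilon-X_{\epsilon'})^2 .
\]
Choose the signs from the longest interval downward, each time taking the larger of the two available variables. These two are independent of the earlier choices, so the chosen one has mean $1/\sqrt\pi$. Since $\sum_I|I|=k$, the Sudakov--Fernique inequality gives
\[
\E\max_\epsilon X_\epsilon\ge\frac{M\sqrt\beta\,k}{8\sqrt\pi}\ge\frac{Mk^{3/4}}{21}.
\]

\emph{Step 4: return to signs.} Couple the sum of the signs in each pixel with $\sqrt{wh}/M$ times its normal variable, independently across pixels. The expected total error is at most $M^2\le N\le\sqrt{wh}$. Therefore
\[
\E\max_\epsilon\sum_{a\in F_\epsilon}\xi_a\ge\sqrt{wh}\,\big(k^{3/4}/21-1\big),
\]
which proves the lemma for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose $w,h$ by \eqref{wh}. Then $w\le\tau\le T/h$ and $\ln(2eN)\ge\Lambda$. The calendar of width $\tau$ contains $\lfloor\tau/w\rfloor\lfloor T/(\tau h)\rfloor$ disjoint boxes made entirely of periods. This number lies between $T/(4wh)$ and $T/(wh)$.

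Choose $x',x''\in\X$ at distance $D$, and put $\theta=(x''-x')/D$. Let $f_t(x)=-G\xi_t\ip\theta{x-x'}$, with independent uniform signs $\xi_t$. Every online algorithm has expected total cost zero. In each box choose a maximizing set from Lemma~\ref{noise}. Let $F$ be the union of these sets, and define
\[
y_t=x'+\frac D8\,\mathbf 1_F(t)\,\theta\in\X .
\]
Summing the variations over the boxes gives
\[
P_x\le\frac D8\cdot\frac T{wh}\cdot2h\le Dp,\qquad P_\tau\le\frac D8\cdot\frac T{wh}\cdot4w\le Dq .
\]
By Lemma~\ref{noise} and $\sqrt{wh}\le T/\sqrt{pq}$, the expected regret is at least
\[
\frac{GD}8\cdot\frac T{4wh}\cdot c_0\sqrt{wh}\,\Lambda^{3/4}\ge\frac{c_0}{32}\,GD\sqrt{pq}\,\Lambda^{3/4}.
\]
The benchmark depends only on the signs. Some fixed sign sequence therefore attains this bound in expectation over the randomness of the algorithm.
\end{proof}

\end{document}
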